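\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\title{Greedy Decision Trees for Decision Rule Systems and\\
the Limits of Randomized and Quantum Speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a system of $m$ decision rules with $n$ finite-valued attributes. Let
$D$, $R$, and $Q$ be the deterministic, bounded-error randomized, and
bounded-error quantum query complexities of deciding whether some rule is
realizable. Suppose first that each attribute can take a value not mentioned
in the rules, as happens for monotone DNFs. We give a polynomial time greedy
algorithm that finds a realizable rule, or shows that there is none, with
$O(\min\{R,Q^2\}\log^2(2m))$ queries. It thus simulates a decision tree whose
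depth is within a factor $O(\log^2(2m))$ of the minimum. Without the assumption
on values, and hence for all DNFs, we prove that $R=O(Q^2\log^2(2m))$ and that
$D\le\min\{R,Q^2\}^{1+\varepsilon}(\log(4mn))^{O(1/\varepsilon)}$ for
$0<\varepsilon\le1$. The last bound carries no guarantee on running time. For
DNFs of polynomial size, up to a factor $n^{o(1)}$, randomization therefore
saves no queries, and the quantum speedup is at most quadratic.
\end{abstract}

\section{Introduction}

A system of decision rules describes a classifier, but does not tell us in
which order to examine the attributes. A decision tree supplies such an order.
Two questions arise when we pass from rules to a tree. Can a tree of nearly
minimum depth be followed efficiently? And how much is lost by using a decision
tree instead of a more powerful query algorithm?

Three lines of earlier work bear on these questions.

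\begin{itemize}
\item Transformation of rule systems into trees. Durdymyradov and Moshkov
\cite{DM23,DM23a,DM24,DM25} study several problems defined by a rule system.
The trees can have superpolynomial size, so their algorithms produce only the
path for a given input. The greedy algorithm of \cite{DM24} finds all
realizable rules with at most $h^3\ln(k+1)+h$ queries. Here $h$ is the minimum
depth for that problem, and $k$ is the largest number of values of one
attribute that occur in the rules.

\item Evaluation of DNFs. For expected cost, a logarithmic approximation is
known when both a DNF and a CNF of the function are given \cite{DHK}. For
monotone DNFs, the guarantees in \cite{AHKU} grow at least linearly with the
length or the number of terms. Amarilli and Amsterdamer \cite{AA} study the
worst-case cost. They prove that minimizing it is coNP-hard in general and ask
about monotone DNFs.

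\item Comparison of query models. All total Boolean functions satisfy
$D=O(R^3)$ \cite{Nisan}, recently improved to $D=O(R^{2.943})$ \cite{Kothari},
and $D=O(Q^4)$ \cite{ABKRT}. There are functions with $D$ nearly $R^2$ and
nearly $Q^4$ \cite{ABB}. Also, $R$ can be superquadratic in $Q$ \cite{ABK}, and
a recent preprint gives a nearly quartic gap \cite{OpenAI}. For DNFs with terms
of length at most $d$, we have $D=O(d\min\{R,Q^2\})$ \cite{BBCMW,Nisan}.
\end{itemize}

Our starting point is the question of \cite{DM24}: how accurate can a greedy
simulation be? When all realizable rules are sought, progress is measured by a
coverage function. Namely, an occurrence of an attribute in a rule is covered
once the attribute is queried or the rule is refuted. That problem thus belongs
to interactive submodular cover \cite{GB}. We consider the problem of finding
\emph{some} realizable rule \cite{DM23}, whose decision version is the
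evaluation of a DNF. Here the reduction to submodular cover gives no useful
ratio even for read-once formulas \cite{DHK}.

Let the system have $m$ rules and $n$ attributes with finite domains, and let
$D,R,Q$ refer to deciding whether some rule is realizable. We prove three
results, none of which restricts the length of the rules.

First, suppose, as in \cite{DM24}, that each attribute can take a value not
mentioned in the rules. Then a deterministic polynomial time greedy algorithm
finds a realizable rule, or shows that there is none, with
$O(\min\{R,Q^2\}\log^2(2m))$ queries (Theorem~\ref{T1}). To our knowledge, no
polylogarithmic ratio to the minimum depth was known, even for monotone DNFs.

Second, for arbitrary finite domains, $R=O(Q^2\log^2(2m))$ (Theorem~\ref{T2}).

Third, for arbitrary finite domains and $0<\varepsilon\le1$,
\[
D\le\min\{R,Q^2\}^{1+\varepsilon}\,(\log(4mn))^{O(1/\varepsilon)}
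\]
(Theorem~\ref{T3}). This is our main structural result. It shows that the
polynomial gaps between $D$ and $R$, and the superquadratic gaps between $D$
and $Q$, cannot be realized by DNFs of polynomial or quasi-polynomial size. The
exponents $1$ and $2$ are optimal, as the OR function shows. We do not claim
that the tree in this theorem can be simulated in polynomial time.

All three results rest on one lemma. Suppose that no single query is likely to
distinguish a random input from the same input with a random rule planted in
it. Then some rule is realizable with probability greater than $1/(100m)$, and
this rule is a good one to test. The proof of the lemma is an instance of the
weighted adversary method \cite{Ambainis} and of its classical counterpart
\cite{Aaronson}. We also use the harmonic-sum analysis of greedy set cover, the
intersection of positive and negative certificates \cite{BI}, querying with
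probabilities given by weights, as in \cite{JKK}, and multiplicative weights
\cite{AHK}.

Section~\ref{S2} fixes the notation, and Section~\ref{S3} proves the planting
lemma and two other auxiliary statements. The algorithms and theorems are in
Section~\ref{S4}. Section~\ref{S5} concludes.

\section{Main Definitions and Notation}\label{S2}

We mostly follow the terminology of \cite{DM24}. The symbol $\log$ denotes the
binary logarithm. We write $H(t)=1+1/2+\cdots+1/t$ and $H(0)=0$.

\subsection{Decision Rule Systems}

A \emph{decision rule} $r$ has the form
\[
(a_1=v_1)\wedge\cdots\wedge(a_l=v_l)\rightarrow\sigma,
\]
with distinct attributes $a_1,\ldots,a_l$ and an integer decision $\sigma$. We
put $A(r)=\{a_1,\ldots,a_l\}$ and $r(a_i)=v_i$. A \emph{decision rule system}
$S$ is a finite nonempty set of rules. Let $m=|S|$,
$A(S)=\bigcup_{r\in S}A(r)$, and $n=|A(S)|$.

Each attribute $a\in A(S)$ has a finite \emph{domain} of at least two values,
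which includes all values of $a$ occurring in $S$. An \emph{input} $x$ assigns
to each $a$ a value $x_a$ from its domain. A rule $r$ is \emph{realizable} for
$x$ if $x_a=r(a)$ for all $a\in A(r)$. Put $f_S(x)=1$ if some rule of $S$ is
realizable for $x$. Otherwise, put $f_S(x)=0$ and call $x$ \emph{negative}. We
assume throughout that $f_S$ is not constant, since otherwise it is computed
without queries.

The domains are \emph{extended} if the domain of each attribute $a$ contains a
value $\ast$ that does not occur with $a$ in $S$. In this case, the problem
\emph{Extended Some Rules}, denoted $ESR(S)$, is to output a realizable rule or
to report that none exists. Arbitrary DNFs correspond to the domains $\{0,1\}$.
For monotone DNFs these domains are extended, with $\ast=0$.

An equation $a=v$ \emph{refutes} $r$ if $a\in A(r)$ and $r(a)\ne v$. A set of
equations refutes $r$ if one of them does. A \emph{weighting} $\mu$ assigns
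nonnegative weights to the rules. We denote by $\mu(T)$ the total weight of
$T\subseteq S$, and by $\mu[\beta]$ the total weight of the rules refuted by a
set of equations $\beta$. For one equation, we write $\mu[a=v]$.

\subsection{Decision Trees}

A \emph{decision tree} queries one attribute at each working node, branches on
its value, and gives an output at each terminal node. Its \emph{depth}
$h(\Gamma)$ is the largest number of queries on a path. We denote by
$h_{ESR}(S)$ and $D(f_S)$ the minimum depths of trees that solve $ESR(S)$ and
compute $f_S$, respectively.

At any moment of a computation, the \emph{known answers} are the equations
obtained so far. An attribute is \emph{free} if it has not been queried. A rule
is \emph{live} if no known answer refutes it.

Let $R(f_S)$ and $Q(f_S)$ be the minimum worst-case numbers of queries of
randomized and quantum algorithms that compute $f_S$ with error at most $1/3$
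on each input (see \cite{BBCMW}). A quantum query acts on the subspace in which
an attribute $a$ is addressed by a unitary operator depending only on $x_a$. We
have $R(f_S)\le D(f_S)$ and, for extended domains, $D(f_S)\le h_{ESR}(S)$. The
following two positive integers are used throughout:
\[
\lambda=\min\{4R(f_S),\,4000\,Q(f_S)^2\},\qquad L=\lceil\ln(100m)\rceil .
\]
Note that $H(m)\le L$.

\section{Auxiliary Statements}\label{S3}

A distribution $\pi$ on inputs is \emph{simple} if the attributes are
independent and each marginal $\pi_a$ is supported on at most two values. For a
weighting $\mu$, put
\[
\kappa_a=\sum_v\pi_a(v)\,\mu[a=v].
\]
This is the expected weight refuted by a query to $a$. A rule that mentions $a$
either contains the equation $a=b$ or is refuted by it. Hence, for each value
$b$,
\begin{equation}\label{E1}
\kappa_a\le\mu[a=b]+(1-\pi_a(b))\,\mu(\{r: r\text{ contains }a=b\}).
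\end{equation}

\begin{lemma}\label{L1}
Let $\pi$ be simple, $\mu(S)>0$, and $\kappa_a\le\mu(S)/\lambda$ for all
$a\in A(S)$. Then there is a rule $r\in S$ such that $\pi_a(r(a))>0$ for all
$a\in A(r)$ and
\[
\sum_{a\in A(r)}\bigl(1-\pi_a(r(a))\bigr)<L .
\]
\end{lemma}

\begin{proof}
It suffices to show that $\Pr_{x\sim\pi}[f_S(x)=1]>1/100$. Indeed, some rule
then has $\prod_{a\in A(r)}\pi_a(r(a))>1/(100m)\ge e^{-L}$, and the statement
follows from $z\le e^{z-1}$.

Assume that $\Pr[f_S(x)=1]\le1/100$, and normalize $\mu$ so that $\mu(S)=1$.
Draw $x\sim\pi$ and $r\sim\mu$ independently. Let $x^r$ be obtained from $x$ by
giving each $a\in A(r)$ the value $r(a)$, so that $f_S(x^r)=1$. Let $I_a$ be
the indicator of $x_a\ne x^r_a$. Then $\E I_a=\kappa_a\le1/\lambda$.

\emph{Case $\lambda=4R(f_S)$.} Take an optimal randomized algorithm that never
repeats a query, and run it on $x$ and $x^r$ with the same random bits. The
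outputs differ with probability at least $2/3-(1/3+1/100)>1/4$. They can differ
only if the run on $x$ queries some $a$ with $I_a=1$. Whether this run queries
$a$ is determined by the random bits and the other coordinates of $x$, so it is
independent of $I_a$. The outputs therefore differ with probability at most
\[
\sum_a\kappa_a\Pr[a\text{ is queried on }x]\le R(f_S)/\lambda=1/4,
\]
which is a contradiction.

\emph{Case $\lambda=4000\,Q(f_S)^2$.} Let $\psi(x)$ be the current state of an
optimal quantum algorithm on $x$, and let
$\Pi=\E\langle\psi(x),\psi(x^r)\rangle$. Initially, $\Pi=1$. If $f_S(x)=0$,
then the final measurement distinguishes the two states with error at most
$1/3$, so their inner product has modulus at most $2\sqrt2/3<0.943$. Thus,
$|\Pi|<0.953$ at the end.

Only queries change $\Pi$. Just before a query, let $q_a(x)$ be the squared
norm of the part of $\psi(x)$ that addresses $a$. Then $\sum_aq_a(x)\le1$. The
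query changes $\Pi$ by at most $2\E\sum_aI_a\sqrt{q_a(x)q_a(x^r)}$. By the
Cauchy--Schwarz inequality, this is at most
\[
2\Bigl(\E\sum_aI_a\,\pi_a(x_a)\,q_a(x)\Bigr)^{1/2}
\Bigl(\E\sum_a\frac{I_a\,q_a(x^r)}{\pi_a(x_a)}\Bigr)^{1/2}.
\]
For fixed $x$, we have
$\pi_a(x_a)\E_rI_a=\pi_a(x_a)\mu[a=x_a]\le\kappa_a$, so the first expectation
is at most $1/\lambda$. For fixed $r$, only attributes $a\in A(r)$ contribute
to the second expectation. For these attributes, $x^r$ is independent of $x_a$,
and $\E_x[I_a/\pi_a(x_a)]\le2$ because $\pi$ is simple. So the second
expectation is at most $2$. All queries together change $\Pi$ by at most
$2Q(f_S)\sqrt{2/\lambda}<0.045$, which is again a contradiction.
\end{proof}

\begin{lemma}\label{L2}
Let $y$ be a negative input.
\begin{itemize}
\item[(a)] If $\mu(S)>0$, then $\mu[a=y_a]>\mu(S)/\lambda$ for some attribute
$a$.
\item[(b)] There is a set $C$ of at most $\lambda L$ attributes such that the
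equations $a=y_a$, $a\in C$, refute all rules of $S$.
\end{itemize}
\end{lemma}

\begin{proof}
If (a) fails, then Lemma~\ref{L1} with $\pi$ concentrated on $y$ gives a rule
realizable for $y$. For (b), apply (a) repeatedly, with weight $1$ on the rules
not yet refuted and weight $0$ on the others. After $\lambda L$ steps, at most
$me^{-L}<1$ rules remain.
\end{proof}

The last lemma of this section is needed only for Theorem~\ref{T3}.

\begin{lemma}\label{L3}
Let $\mathcal U$ be a family of at most $m$ subsets of $A(S)$, and let $\omega$
be a distribution on subsets of $A(S)$. There is a union $F$ of $40L$ sets (not
necessarily distinct) from the support of $\omega$ such that each
$U\in\mathcal U$ satisfies
\[
|U\cap F|\ge2L\qquad\text{or}\qquad
\Pr_{Z\sim\omega}[Z\cap(U\setminus F)\ne\emptyset]\le1/8 .
\]
\end{lemma}

\begin{proof}
Let $F_i$ be the union of the first $i$ of a sequence of independent samples
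from $\omega$. Call $U$ \emph{bad} at time $i$ if both conditions fail for
$F_i$. A set that is not bad never becomes bad later. Put
$X_i=2^{-|U\cap F_i|}$ if $U$ is bad at time $i$, and $X_i=0$ otherwise. While
$U$ is bad, the next sample enlarges $U\cap F_i$ with probability greater than
$1/8$. Hence $\E X_{i+1}\le(15/16)\E X_i$. The probability that $U$ is bad at
time $40L$ is at most
\[
2^{2L}\,\E X_{40L}\le2^{2L}e^{-5L/2}<e^{-L}<1/m .
\]
A union bound over $\mathcal U$ completes the proof.
\end{proof}

\section{Algorithms}\label{S4}

The first two algorithms work in rounds and share the following notation. At
the start of a round, $t$ is the number of live rules. For a free attribute
$a$, let $c(a,v)$ be the number of live rules containing $a=v$, let $b_a$ be a
value that maximizes $c(a,v)$, and let $u(a)=\sum_{v\ne b_a}c(a,v)$. Every
answer to $a$ refutes at least $u(a)$ live rules. Put $\theta=t/(2\lambda)$.

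\subsection{Greedy Algorithm $\mathcal A^{ESR}$}

In this subsection, the domains are extended. We define the \emph{prices} of a
free attribute $a$ and of a live rule $r$ as
\[
\frac1{u(a)}\qquad\text{and}\qquad
\sum_{a\in A(r),\ a\text{ free}}\frac1{c(a,r(a))},
\]
respectively, where $1/0=\infty$.

\medskip\noindent\emph{Algorithm} $\mathcal A^{ESR}$\medskip

\noindent If no rule is live, report that no rule is realizable. If a live rule
has no free attributes, output it. Otherwise, choose a free attribute or a live
rule of minimum price, perform the corresponding round, and repeat.
\begin{itemize}
\item If an attribute was chosen, query it.
\item If a rule $r$ was chosen, query its free attributes in nondecreasing
order of $c(a,r(a))$, as computed at the start of the round. Stop the round at
the first answer that refutes $r$.
\end{itemize}
Ties are broken in a fixed way. The algorithm runs in polynomial time and does
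not use $\lambda$.

\begin{lemma}\label{L4}
In each round, the minimum price is at most $2\lambda L/t$.
\end{lemma}

\begin{proof}
The bound equals $L/\theta$, so we may assume that $u(a)<\theta$ for all free
$a$. Let $\mu$ be $1$ on live rules and $0$ on the others. For a queried
attribute, let $\pi_a$ be concentrated on its known value. For a free attribute
that occurs in no live rule, let $\pi_a$ be concentrated on $\ast$. In both
cases $\kappa_a=0$. For the remaining attributes, put
\[
\pi_a(\ast)=\min\{1,\theta/c(a,b_a)\},\qquad \pi_a(b_a)=1-\pi_a(\ast).
\]
By (\ref{E1}), $\kappa_a\le u(a)+\theta\le2\theta=\mu(S)/\lambda$.

Let $r$ be the rule given by Lemma~\ref{L1}. All its equations have positive
probability. Therefore $r$ is live, and each free $a\in A(r)$ has $r(a)=b_a$
and $\pi_a(\ast)<1$. For such $a$, we get
$1-\pi_a(r(a))=\theta/c(a,r(a))$. Thus, the price of $r$ is less than
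$L/\theta$.
\end{proof}

\begin{theorem}\label{T1}
Let $S$ be a decision rule system with extended domains. The algorithm
$\mathcal A^{ESR}$ simulates in polynomial time a decision tree $\Gamma$ that
solves $ESR(S)$ and satisfies
\[
h(\Gamma)\le2\lambda L^2\le8L^2R(f_S)\le8L^2h_{ESR}(S).
\]
In particular, every monotone DNF $f$ with $m$ terms has
$D(f)=O(\min\{R(f),Q(f)^2\}\log^2(2m))$.
\end{theorem}

\begin{proof}
Each round queries a new attribute, and the output is correct by construction.
Consider a round with price $P$ and $q$ queries. Let $t'$ be the number of live
rules after it, except that $t'=0$ for the last round. We claim that
$q\le P(t-t')$.

If an attribute $a$ was chosen, then $q=1$ and $t-t'\ge u(a)=1/P$. Suppose that
a rule $r$ was chosen, and let $c_1\le\cdots\le c_q$ be the numbers $c(a,r(a))$
of the queried attributes. Then $q/c_q\le\sum_{i\le q}1/c_i\le P$. If the last
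answer refutes $r$, it also refutes all $c_q$ rules that were live at the start
of the round and share this equation with $r$. If it does not refute $r$, then
$r$ is realizable and $t'=0$. In both cases $t-t'\ge c_q$, which proves the
claim.

By Lemma~\ref{L4},
$q\le2\lambda L(t-t')/t\le2\lambda L\,(H(t)-H(t'))$. Summation over the rounds
gives $h(\Gamma)\le2\lambda LH(m)\le2\lambda L^2$.
\end{proof}

The theorem extends to classifiers that resolve conflicts by priority. If the
decisions are the positions of the rules in a list, the following problem is to
find the first realizable rule.

\begin{corollary}
Let $S$ have extended domains and $k$ distinct decisions. Consider the problem
of finding the least decision of a realizable rule, or reporting that there is
none, and let $h$ be the minimum depth of a tree solving it. This problem can
be solved in polynomial time with at most $8L^2\lceil\log(k+1)\rceil h$
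queries.
\end{corollary}

\begin{proof}
Use binary search over the $k+1$ outputs. Each step applies
$\mathcal A^{ESR}$ to the subsystem $S'$ of rules with decisions at most some
$\sigma$. The required output determines $f_{S'}$, so $R(f_{S'})\le h$.
\end{proof}

\subsection{Randomized Algorithm $\mathcal A^{rand}$}

From now on, the domains are arbitrary. The proof of Lemma~\ref{L4} no longer
applies, because a value that refutes some rules may help to satisfy others.
Randomization overcomes this difficulty.

\medskip\noindent\emph{Algorithm} $\mathcal A^{rand}$\medskip

\noindent Output $0$ if no rule is live, and output $1$ if a live rule has no
free attributes. Otherwise, perform the following round and repeat.
\begin{itemize}
\item If a free attribute $a$ has $u(a)\ge\theta$, query it.
\item Otherwise, define a simple distribution $\pi$. Queried attributes keep
their known values. A free attribute $a$ takes one fixed value different from
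$b_a$ with probability $\min\{1/2,\theta/c(a,b_a)\}$, and the value $b_a$
otherwise. Choose a live rule $r$ for which the numbers $e_a=1-\pi_a(r(a))$,
$a\in A(r)$, have sum less than $L$. Query each free $a\in A(r)$ independently
with probability $e_a$.
\end{itemize}
The rule $r$ exists by Lemma~\ref{L1}. Indeed, with weight $1$ on the live
rules and $0$ on the others, (\ref{E1}) gives $\kappa_a\le2\theta=t/\lambda$
for free attributes, and $\kappa_a=0$ for queried ones.

\begin{theorem}\label{T2}
For a decision rule system $S$ with arbitrary finite domains,
\[
R(f_S)\le18\lambda L^2=O\bigl(Q(f_S)^2\log^2(2m)\bigr).
\]
The bound is achieved by an algorithm that can err only on negative inputs.
\end{theorem}

\begin{proof}
Run $\mathcal A^{rand}$ on a negative input $y$, and let $C$ be the set from
Lemma~\ref{L2}(b). Put
\[
\Phi=|\{a\in C: a\text{ is free}\}|+2\lambda H(t).
\]
This quantity is nonnegative, never increases, and is initially at most
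$3\lambda L$. Refuting $k$ live rules in a round decreases it by at least
$2\lambda k/t=k/\theta$.

A round of the first kind decreases $\Phi$ by at least $1$. In a round of the
second kind, some $a\in C\cap A(r)$ has $y_a\ne r(a)$. This attribute is free,
since $r$ is live. If $e_a\ge1/2$, then the first term of $\Phi$ decreases with
probability at least $1/2$. If $e_a<1/2$, then $r(a)=b_a$ and
$e_a=\theta/c(a,b_a)$. With this probability, the round refutes at least
$c(a,b_a)$ live rules and decreases $\Phi$ by at least $1/e_a$.

Thus, conditionally on the past, each round decreases $\Phi$ by at least $1/2$
in expectation and makes at most $L$ queries in expectation. The expected
number of rounds is at most $6\lambda L$, and the expected number of queries is
at most $6\lambda L^2$.

Now stop the algorithm with output $1$ if it attempts more than $18\lambda L^2$
queries. It terminates with probability one on every input, since each round
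makes a query with probability at least $1/(2\lambda)$. The output $0$ is
always correct. By Markov's inequality, the error on a negative input is at
most $1/3$.
\end{proof}

\subsection{Deterministic Algorithm $\mathcal A^{det}$}

Where $\mathcal A^{rand}$ would query an attribute with probability $1/w$, the
deterministic algorithm waits until the attribute has appeared in $w$ chosen
rules. Every attribute that remains free is then rare among the chosen rules.
This makes it easier to refute those rules, and we do so recursively. We choose
them in such a way that refuting half of them also refutes a noticeable part of
the original rules.

Call a probability distribution $\mu$ on $S$ \emph{$p$-spread} if
$\mu(\{r:a\in A(r)\})\le p$ for every free attribute $a$. It may give positive
weight to rules that are already refuted. Call a pair $(p,B)$, with $B$ an
integer, \emph{feasible} if the following holds.

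\begin{quote}
For every set of known answers and every $p$-spread distribution $\mu$, there
is a deterministic procedure which, on each negative input consistent with
these answers, makes at most $B$ further queries and returns a set $\beta$ of
at most $B$ known answers, old or new, with $\mu[\beta]\ge1/2$.
\end{quote}

\begin{lemma}\label{L5}
The pair $(1/(2\lambda),\lambda)$ is feasible.
\end{lemma}

\begin{proof}
Let $y$ be the negative input. Start with $\beta=\emptyset$. While
$\mu[\beta]<1/2$, add the known answer that increases $\mu[\beta]$ the most.
Apply Lemma~\ref{L2}(a) to the restriction of $\mu$ to the rules not refuted by
$\beta$. It shows that some equation $a=y_a$ gives an increase greater than
$1/(2\lambda)$. Since $\mu$ is $1/(2\lambda)$-spread, $a$ is not free, so this
equation is a known answer. Hence at most $\lambda$ steps and no queries are
needed.
\end{proof}

We now describe the recursive step. Put
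\[
M=\lceil\log(n+1)\rceil+1,\qquad G=2080L^2M,\qquad
\delta=\frac1{160L},\qquad \eta=\frac1{4\lambda}.
\]
Let $(p,B)$ be feasible, with $p\ge1/(2\lambda)$ and $B\ge\lambda$. Put $N=4MB$
and $w=8pB$. Note that $M\ge2$ and $w\ge4$.

\medskip\noindent\emph{A round of the algorithm} $\mathcal A^{det}$\medskip

\noindent The round receives a $(2pB/\lambda)$-spread distribution $\mu$. It
builds a set $\gamma$ of known answers, initially empty. Every answer obtained
in the first two stages is added to $\gamma$. The round ends as soon as
$\mu[\gamma]\ge\delta$. We denote by $\mu_\gamma$ the weighting obtained from
$\mu$ by giving weight $0$ to the rules refuted by the current $\gamma$.

\emph{First stage.} While possible, do one of the following: add to $\gamma$ a
known answer $a=v$ with $\mu_\gamma[a=v]\ge\eta$, or query a free attribute $a$
for which $\mu_\gamma[a=v]\ge\eta$ for all values $v$.

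After this, fix for each attribute a \emph{default value} $d_a$ with
$\mu_\gamma[a=d_a]<\eta$, taking the known value if $a$ is not free. For
$Z\subseteq A(S)$, let $S_Z$ be the set of rules containing an equation $a=d_a$
with $a\in Z$. Call $Z$ \emph{small} if $|Z|\le B$ and $\mu(S_Z)<\delta$. The
empty set is small.

\emph{Second stage.} For $i=1,\ldots,N$, choose a rule $r_i$ and sets of
attributes $W_i$ and $E_i$ as follows.
\begin{enumerate}
\item Give each small set $Z$ the weight
$2^{|\{j<i:\,Z\cap W_j\ne\emptyset\}|}$. Let $\omega$ be the distribution on
small sets proportional to these weights. Let $F$ be given by Lemma~\ref{L3}
for $\omega$ and the sets of free attributes of the rules of $S$.

\item Define a simple distribution $\pi$. Queried attributes keep their known
values. A free attribute $a$ takes one fixed value different from $d_a$ with
probability $1/2$ if $a\in F$, and with probability $1/w$ if $a\notin F$.
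Otherwise, it takes the value $d_a$.

\item Choose a live rule $r_i$ with
$\sum_{a\in A(r_i)}(1-\pi_a(r_i(a)))<L$. Let $W_i$ consist of the free
attributes $a\in A(r_i)\setminus F$ with $r_i(a)=d_a$. Let $E_i$ consist of the
other free attributes of $r_i$.

\item Query all attributes of $E_i$, and all free attributes that belong to at
least $w$ of the sets $W_1,\ldots,W_i$.
\end{enumerate}

\emph{Third stage.} Let $\nu$ be the distribution of $r_i$ for $i$ uniform in
$\{1,\ldots,N\}$. Apply to $\nu$ the procedure for the pair $(p,B)$, and add
the returned set $\beta$ to $\gamma$.

All choices are made in a fixed way, so the round is deterministic.

\begin{lemma}\label{L6}
On each negative input $y$ consistent with the known answers, the round is well
defined and ends with $\mu[\gamma]\ge\delta$. Both its number of queries and
$|\gamma|$ are at most $13LMB$.
\end{lemma}

\begin{proof}
Each step of the first stage increases $\mu[\gamma]$ by at least $\eta$. Since
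$\lambda\eta\ge\delta$, this stage has at most $\lambda$ steps. Throughout the
second stage, $\mu_\gamma[a=d_a]<\eta$ for all $a$. Also,
$\mu_\gamma[a=v]<\eta$ for every known answer $a=v$, because either $v=d_a$ or
this answer belongs to $\gamma$.

\emph{The rule $r_i$ exists.} Let $\mu'$ be obtained from $\mu_\gamma$ by
giving weight $0$ to the rules of $S_F$. The round has not ended, and $F$ is a
union of $40L$ small sets. Hence $\mu'(S)\ge1-\delta-40L\delta\ge1/2$. We bound
$\kappa_a$ for $\pi$ and $\mu'$. If $a$ is not free, then $\kappa_a<\eta$. If
$a$ is free, we use (\ref{E1}) with $b=d_a$. Its first term is less than
$\eta$. Its second term is zero if $a\in F$, and otherwise is at most
\[
\frac1w\cdot\frac{2pB}{\lambda}=\eta .
\]
Thus, $\kappa_a\le2\eta\le\mu'(S)/\lambda$ for all $a$, and Lemma~\ref{L1}
supplies $r_i$. This rule is live, since $\pi$ agrees with all known answers.

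\emph{The cost.} Each attribute of $E_i$ contributes at least $1/2$ to the sum
in step 3, and each attribute of $W_i$ contributes $1/w$. So $|E_i|<2L$ and
$|W_i|<Lw$. The second stage makes at most
$\sum_i|E_i|+\sum_i|W_i|/w\le3LN$ queries.

An attribute that is free after the second stage can occur in $r_i$ only as an
element of $W_i$, and this happens for fewer than $w$ indices $i$. Since
$w/N=2p/M\le p$, the distribution $\nu$ is $p$-spread, and the third stage is
well defined. The number of queries and $|\gamma|$ are both at most
$\lambda+3LN+B\le13LMB$.

\emph{Small sets meet few of the sets $W_i$.} From here on, we may assume that
the round reaches the third stage. At iteration $i$, the free attributes of
$r_i$ that lie in $F$ belong to $E_i$, so there are fewer than $2L$ of them. By
Lemma~\ref{L3}, $\Pr_{Z\sim\omega}[Z\cap W_i\ne\emptyset]\le1/8$. Each
iteration therefore multiplies the total weight of the small sets by at most
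$9/8$. Initially, this weight is at most $(n+1)^B$. If a small set meets $W_i$
for $k$ indices $i$, then $2^k\le(n+1)^B(9/8)^N$. As $\log(9/8)<1/4$, we obtain
\begin{equation}\label{E2}
k<B(M-1)+N/4=N/2-B .
\end{equation}

\emph{The progress.} The set $\beta$ refutes $r_i$ for at least $N/2$ indices
$i$. For each of them, choose an equation $a=y_a$ of $\beta$ that refutes
$r_i$. The rule $r_i$ was live when chosen, so $a$ was free at that time and
$a\in E_i\cup W_i$. The sets $E_i$ are pairwise disjoint, because each is
queried at once. Hence $a\in E_i$ for at most $|\beta|\le B$ indices. For the
other indices, $a\in W_i$ and $y_a\ne r_i(a)=d_a$. Thus, the set
\[
Z=\{a:\ \text{the equation }a=y_a\text{ belongs to }\beta,\ y_a\ne d_a\}
\]
meets $W_i$ for at least $N/2-B$ indices. By (\ref{E2}), it is not small. Since
$|Z|\le B$, this means that $\mu(S_Z)\ge\delta$. All rules of $S_Z$ are refuted
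by $\beta$, and therefore $\mu[\gamma]\ge\delta$.
\end{proof}

\begin{lemma}\label{L7}
If $(p,B)$ is feasible, $p\ge1/(2\lambda)$, and $B\ge\lambda$, then
$(pB/\lambda,\,GB)$ is feasible.
\end{lemma}

\begin{proof}
Let $\mu$ be $(pB/\lambda)$-spread, and start with $\beta=\emptyset$. While
$\mu[\beta]<1/2$, condition $\mu$ on the rules not refuted by $\beta$. The
result is $(2pB/\lambda)$-spread. Run a round on it, and add the obtained set
$\gamma$ to $\beta$. By Lemma~\ref{L6}, this increases $\mu[\beta]$ by at least
$\delta/2$. So there are at most $1/\delta=160L$ rounds. Both the number of
queries and $|\beta|$ are at most $160L\cdot13LMB=GB$.
\end{proof}

\begin{theorem}\label{T3}
For a decision rule system $S$ with arbitrary finite domains,
\[
D(f_S)\le2LG^2\,\lambda\cdot2^{\sqrt{2\log(2\lambda)\log G}},
\]
where $G=O(\log^2(2m)\log(2n))$. Consequently, for $0<\varepsilon\le1$,
\[
D(f_S)\le\min\{R(f_S),Q(f_S)^2\}^{1+\varepsilon}\,
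(\log(4mn))^{O(1/\varepsilon)} .
\]
\end{theorem}

\begin{proof}
By Lemmas~\ref{L5} and~\ref{L7} and induction on $j\ge0$, the pairs
\[
(p_j,B_j)=\Bigl(\frac{G^{j(j-1)/2}}{2\lambda},\ \lambda G^j\Bigr)
\]
are feasible. Take $j=1+\lceil\sqrt{2\log(2\lambda)/\log G}\,\rceil$. Then
$p_j\ge1$, so every distribution is $p_j$-spread. Moreover,
$B_j\le\lambda G^2\,2^{\sqrt{2\log(2\lambda)\log G}}$.

The algorithm $\mathcal A^{det}$ repeatedly applies the procedure for
$(p_j,B_j)$ to the uniform distribution on the live rules. It outputs $0$ when
no rule is live. It outputs $1$ as soon as the known answers are consistent
with no negative input. Both outputs are correct.

On a negative input, each application refutes at least half of the live rules.
So there are at most $\lfloor\log m\rfloor+1\le2L$ applications and at most
$2LB_j$ queries. On an arbitrary input, a query is made only if the computation
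up to that query coincides with the computation on some negative input. The
depth is therefore at most $2LB_j$, which proves the first bound.

The inequality $\sqrt{2xz}\le\varepsilon x+z/(2\varepsilon)$, valid for
$x,z\ge0$, now gives
$D(f_S)\le L\,(2\lambda)^{1+\varepsilon}G^{2+1/(2\varepsilon)}$. The second
bound follows.
\end{proof}

\begin{corollary}\label{C2}
Let $f$ be a Boolean function of $n$ variables that has a DNF or a CNF of size
$2^{(\log n)^{O(1)}}$. Then
\[
D(f)\le\min\{R(f),Q(f)^2\}\cdot2^{O(\sqrt{\log n\,\log\log n})}.
\]
\end{corollary}

\begin{proof}
Negation preserves $D$, $R$, and $Q$, so it suffices to consider a nonconstant
DNF. Apply Theorem~\ref{T3} with $\lambda\le4n$ and $G=(\log n)^{O(1)}$.
\end{proof}

\section{Conclusions}\label{S5}

For extended domains, a greedy algorithm finds a realizable rule with a number
of queries within a factor $O(\log^2(2m))$ of the minimum depth, and even of
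the best randomized algorithm. For arbitrary finite domains, the number of
rules limits the advantage of randomized and quantum algorithms in deciding
whether some rule is realizable. Some restriction on this number is necessary,
by the separations in \cite{ABB}.

Several questions remain. We do not know whether the factor $\log^2(2m)$ in
Theorem~\ref{T1} is the best possible in polynomial time, or whether the factor
in Corollary~\ref{C2} can be made polylogarithmic. The algorithm
$\mathcal A^{det}$ uses $\lambda$ and keeps weights on exponentially many sets,
so it bounds only the depth. Finally, our theorems do not cover the problem of
listing all decisions of realizable rules, which amounts to evaluating several
DNFs at once.

\end{document}
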